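\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf\Large Stabilization of the undamped wave equation by a suitably}\\[2mm]
{\bf\Large chosen time-varying delay in the internal feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We study $u_{tt}-\Delta u+a_1u_t(x,t-\tau(t))=0$ with Dirichlet conditions in a bounded domain of $\R^n$. There is no instantaneous damping and no memory. For every domain and every $a_1\neq0$, of either sign, we construct a smooth delay, bounded and bounded away from zero, for which all finite energy solutions tend to zero and smoother solutions decay polynomially. The delay depends on the domain and on $a_1$, but not on the data. For large $|a_1|$ we have no bound on its speed. Given $d\in(0,1)$, a second construction achieves $|\tau'|\le d$ for all sufficiently small $|a_1|$. We also show that, in a rectangular box of dimension $n\ge2$, every positive constant delay is unstable and no delay bounded away from zero gives better than polynomial decay for data of a given Sobolev regularity.
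\end{quote}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
u_{tt}(x,t)-\Delta u(x,t)+a_1u_t(x,t-\tau(t))=0, &(x,t)\in\Omega\times(0,\infty),\\[1mm]
u(x,t)=0, &(x,t)\in\partial\Omega\times[0,\infty),\\[1mm]
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x), &x\in\Omega,\\[1mm]
u_t(x,t)=f_0(x,t), &(x,t)\in\Omega\times[-\overline\tau,0),
\end{array}\right.
\end{equation}
where $\Omega\subset\R^n$ is a bounded domain, $a_1\ne0$ is a real constant, and $0<\tau_0\le\tau(t)\le\overline\tau$. The delayed term is the only feedback. We ask whether $\tau$ can be chosen so that every solution decays.

Problem \eqref{P} is the case $a_0=0$, $g\equiv0$ of the equation
\begin{equation}\label{Liu}
u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s+a_0u_t+a_1u_t(x,t-\tau(t))=0 .
\end{equation}
Since the examples of Datko, Lagnese and Polis \cite{DLP} and Datko \cite{D}, the delayed term has mostly been treated as a source of instability which another damping must absorb. For $g\equiv0$ and a constant delay, Nicaise and Pignotti \cite{NP06} proved exponential stability when $0\le a_1<a_0$ and found destabilizing delays when $a_1\ge a_0$. Kirane and Said-Houari \cite{KS} added the memory term. For time-varying delays with $\tau'\le d<1$, Nicaise and Pignotti \cite{NP11} (without memory) and Liu \cite{L} (with memory) proved decay for $a_1$ of either sign, provided that
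\begin{equation}\label{NP}
|a_1|<\sqrt{1-d}\;a_0 .
\end{equation}
Alabau-Boussouira, Nicaise and Pignotti \cite{ABNP} allowed $a_0=0$ when the memory absorbs a small delayed term. Continelli and Pignotti \cite{CP} obtained results of this type for continuous bounded delays. In all these stability theorems the equation is already stable for $a_1=0$.

Stabilization by a delayed term alone is known for strings. Gugat \cite{G}, Gugat and Tucsnak \cite{GT}, Wang, Guo and Krstic \cite{WGK}, and Ammari, Nicaise and Pignotti \cite{ANP} use delays which are multiples of the travel time, and rely on the periodicity of the free motion. The internal multidimensional result of \cite{ANP} alternates the delayed term with an undelayed damping. Fanou, Ammari and Boussaada \cite{FAB} stabilize a selected mode of a string by a delayed potential. For finite-dimensional systems, Michiels, Van Assche and Niculescu \cite{MVN} showed that varying the delay can be stabilizing. We know of no stabilization result for \eqref{P} in dimension $n\ge2$. The difficulty is that, to first order in $a_1$, a mode of frequency $\om$ is damped at the average rate of $\frac12a_1\cos(\om\tau(t))$. This quantity oscillates in $\om$, while the eigenfrequencies typically become dense.

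We prove that a stabilizing delay nevertheless exists for every bounded domain and every $a_1\ne0$, if no bound is put on its speed (Theorem \ref{T1}). For small $|a_1|$ there is one with $|\tau'|\le d$ which satisfies all the assumptions made on the delay in \cite{L,NP11}, although the right-hand side of \eqref{NP} is zero (Theorem \ref{T2}). The decay is polynomial for smooth data. In rectangular boxes with $n\ge2$, no faster type of decay is possible and constant delays are always unstable (Theorem \ref{T3}).

The damping that we use is of second order in $a_1$, which explains why the sign of $a_1$ is irrelevant. A weak singularity in the feedback reflects a small part of each oscillation, and changes its complex amplitude by the map $\zeta\mapsto\zeta+\gamma\bar\zeta$. This map has norm $1+|\gamma|$, but its determinant is $1-|\gamma|^2<1$. We choose the times of the reflections so that the stretchings cancel for all eigenfrequencies at once and only the loss of area remains. The choice is made with tools from discrepancy theory \cite{BF,LM,S}. The effects of first order are removed by averaging over the values of the delay.

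Section \ref{s2} contains the statements, and Section \ref{s3} treats products of reflections. The three theorems are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}.

\section{Preliminaries and main results}\label{s2}

Let $A$ be the Dirichlet realization of $-\Delta$ in $L^2(\Omega)$, with orthonormal eigenfunctions $\psi_k$ and eigenvalues $0<\om_1^2\le\om_2^2\le\cdots$. By the inequality of Li and Yau \cite{LY},
\begin{equation}\label{LY}
\om_k\ge c_n(k/|\Omega|)^{1/n},\qquad k\ge1,
\end{equation}
where $c_n>0$ depends only on $n$. The letters $c,C$ stand for positive constants which may change from line to line. They never depend on $k$, on time, or on the data. For $s\ge0$ we put
\[
\|(u_0,u_1,f_0)\|_s^2=\|A^{\frac{1+s}2}u_0\|_{L^2}^2+\|A^{\frac s2}u_1\|_{L^2}^2+\int_{-\overline\tau}^0\|A^{\frac s2}f_0(t)\|_{L^2}^2\dd t .
\]

The following lemma is obtained by solving the inhomogeneous wave equation on successive intervals of length $\tau_0$.

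\begin{lemma}
Let $\tau$ be measurable with $0<\tau_0\le\tau\le\overline\tau$, and let $\|(u_0,u_1,f_0)\|_0<\infty$. Suppose that $f_0=0$, or that $\tau$ is $C^1$ with $\tau'<1$ on $[0,\overline\tau]$. Then \eqref{P} has a unique weak solution $u\in C([0,\infty);H^1_0(\Omega))\cap C^1([0,\infty);L^2(\Omega))$.
\end{lemma}

The energy is
\[
E(t)=\frac12\int_\Omega\big(u_t^2+|\nabla u|^2\big)\dd x .
\]
We say that $\tau$ {\it stabilizes} \eqref{P} if $E(t)\to0$ whenever $\|(u_0,u_1,f_0)\|_0<\infty$, and if for every $s\ge0$ there is $K_s$ such that all solutions satisfy
\begin{equation}\label{decay}
E(t)\le K_s(1+t)^{-\frac{s}{2n+1}}\|(u_0,u_1,f_0)\|_s^2,\qquad t\ge0 .
\end{equation}
The case $s=0$ is Lyapunov stability in the energy space. Our results read as follows.

\begin{theorem}\label{T1}
Let $\Omega\subset\R^n$ be a bounded domain and $a_1\neq0$. For every sufficiently large $L$ there is a $C^\infty$ delay $\tau:[0,\infty)\to[L,5L]$, constant on $[0,5L]$, which stabilizes \eqref{P}.
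\end{theorem}

\begin{theorem}\label{T2}
Let $0<d<1$. There are constants $\ep_0>0$ and $R_0>1$, depending only on $n$ and $d$, with the following property. If $\Omega\subset\R^n$ is a bounded domain and $0<|a_1|\le\ep_0|\Omega|^{-1/n}$, then \eqref{P} is stabilized by a delay $\tau\in W^{2,\infty}(0,\infty)$ with
\[
1\le|a_1|\,\tau(t)\le R_0,\qquad|\tau'(t)|\le d,\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{T3}
Let $a_1\ne0$, let $\tau$ be measurable with $0<\tau_0\le\tau\le\overline\tau$, and assume that $\om_{k+1}-\om_k\to0$. Let $E^{(k)}$ be the energy of the solution with data $(0,\psi_k,0)$.
\begin{itemize}
\item[\rm(i)] If $\tau$ is constant, \eqref{P} has exponentially growing solutions.
\item[\rm(ii)] $\sup_kE^{(k)}(t)/E^{(k)}(0)\ge1$ for all $t\ge0$. Thus the decay is never uniform in the energy space.
\item[\rm(iii)] If $\om_{k+1}-\om_k=O(\om_k^{-\sigma})$ for some $\sigma\in(0,\frac12]$, then for every $s>0$ there is $c>0$ such that
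\[
\sup_k\frac{E^{(k)}(t)}{\|(0,\psi_k,0)\|_s^2}\ge c\,t^{-2s/\sigma},\qquad t\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}\rm
For $n\ge2$, the condition $\om_{k+1}-\om_k\to0$ follows from the two-term Weyl law. That law holds for smooth domains whose periodic billiard trajectories have measure zero \cite{I}. Every rectangular box with $n\ge2$ satisfies (iii) with $\sigma=\frac12$. Indeed, fix all quantum numbers but two. Choosing these two greedily approximates any large $X$ by an eigenvalue within $O(X^{1/4})$.
\end{remark}

\begin{remark}\rm
The energy used in \cite{L} also contains an integral of $u_t^2$ over $(t-\tau(t),t)$. Integrating \eqref{decay} gives the same estimate for that term.
\end{remark}

\begin{remark}\rm
Our delays depend on the whole spectrum of $\Omega$, and we claim no robustness under perturbations of the domain. We do not claim that the exponent in \eqref{decay} is optimal. We do not know whether the smallness of $a_1$ is needed in Theorem \ref{T2}.
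\end{remark}

Throughout the proofs,
\[
p=2n+1,\qquad N=2p+1,\qquad\rho(s)=c_N(s-1)^N(2-s)^N\quad(1\le s\le2),
\]
where $c_N$ makes $\rho$ a probability density. The eigenmodes of \eqref{P} are not coupled. Let $E_k(t)$ and $D_k$ be the contributions of the $k$th mode to $E(t)$ and to $\|(u_0,u_1,f_0)\|_0^2$. A delay stabilizes \eqref{P} as soon as
\begin{equation}\label{mode}
E_k(t)\le C\exp(-c\,\om_k^{-2p}t)\,D_k,\qquad k\ge1,\ t\ge0 .
\end{equation}
This follows from dominated convergence and from $\om_k^{-2s}\exp(-c\,\om_k^{-2p}t)\le C(1+t)^{-s/p}$. If time and delay are measured in a unit $L$, the $k$th mode solves
\begin{equation}\label{ode}
y''(t)+\om^2y(t)+b\,y'(\phi(t))=0,\qquad\phi(t)=t-\tau(t),\quad b=La_1,\quad\om=\nu_k:=L\om_k .
\end{equation}

\section{Decay for products of reflections}\label{s3}

The first lemma is an application of the rounding method of Beck and Fiala \cite{BF}.

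\begin{lemma}\label{LBF}
Let $x_{jk}:[1,2]\to\C$ $(j\ge0,\ k\ge1)$ be continuous with $|x_{jk}|\le1$, and let $h_k\ge1$ be integers. There are $s_j\in[1,2]$ such that, for every $k$ and every interval $I$ of at most $2^{h_k}$ integers,
\[
\Big|\sum_{j\in I}\Big(x_{jk}(s_j)-\int x_{jk}\,\rho\Big)\Big|\le C\,k\log^2(k+1)\,h_k^2 ,
\]
with an absolute constant $C$.
\end{lemma}

{\bf Proof.} By a diagonal argument it suffices to treat finitely many $j$ and $k$. By Carath\'eodory's theorem there are finitely supported probability measures $\rho_j$ with $\int x_{jk}\dd\rho_j=\int x_{jk}\,\rho$ for all $k$. Put $\ell_k=C_1(h_k+1)k\log^2(k+1)$, with $C_1$ so large that $\sum_k(h_k+1)/\ell_k<\frac12$. Call $j$ undecided if $\rho_j$ is not a Dirac mass. Call a pair $(I,k)$ heavy if $I$ is a dyadic interval of length at most $2^{h_k}$ containing more than $\ell_k$ undecided indices.

If $m\ge1$ indices are undecided, there are fewer than $m/2$ heavy pairs. For each undecided $j$, transfer mass between two atoms of $\rho_j$. This gives $m$ real parameters. Keeping $\sum_{j\in I}\int x_{jk}\dd\rho_j$ fixed for all heavy pairs imposes fewer than $m$ real linear conditions. We move along a nonzero solution until an atom disappears, and repeat until every $\rho_j$ is a Dirac mass at some $s_j$.

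The sum attached to $(I,k)$ is constant while the pair is heavy, and changes by at most $2\ell_k$ afterwards. Any interval of length at most $2^{h_k}$ is a disjoint union of at most $2(h_k+1)$ dyadic ones. \quad$\Box$

\begin{proposition}\label{PA}
For every $C_0\ge1$ there are $\nu_*,c,C>0$, depending only on $C_0$ and $n$, with the following property. Let $\nu_k\ge\nu_*k^{1/n}$, and let $\alpha_{jk},\beta_{jk}\in\C\setminus\{0\}$ satisfy
\begin{equation}\label{hyp}
\Big|\sum_{j\in I}\log|\alpha_{jk}|\Big|\le C_0\big(1+\nu_k^{-N}|I|\big),\qquad C_0^{-1}\nu_k^{-p}\le|\beta_{jk}|\le C_0\nu_k^{-p}
\end{equation}
for all $j\ge0$, $k\ge1$ and all finite intervals $I$. Then there are $s_j\in[1,2]$ such that, for every $k$ and $j_0$, any sequences $\zeta_j\in\C$, $r_j\ge0$ with
\begin{equation}\label{rec}
\begin{gathered}
\big|\zeta_{j+1}-\alpha_{jk}\zeta_j-\beta_{jk}e^{-2i\nu_ks_j}\bar\zeta_j\big|\le C_0\big(\nu_k^{-N}|\zeta_j|+r_j\big),\\
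r_{j+1}\le C_0\nu_k^{-N}|\zeta_j|+\tfrac12r_j\qquad(j\ge j_0)
\end{gathered}
\end{equation}
satisfy $|\zeta_j|+r_j\le C\exp\big(-c\,\nu_k^{-2p}(j-j_0)\big)\big(|\zeta_{j_0}|+r_{j_0}\big)$ for $j\ge j_0$.
\end{proposition}

{\bf Proof.} We omit the index $k$ and write $\ep=\nu^{-p}$. Consider the real-linear maps
\[
S_j\zeta=\alpha_j\zeta+\beta_je^{-2i\nu s_j}\bar\zeta,\qquad T(\gamma)\zeta=\zeta+\gamma\bar\zeta .
\]
With $\Pi_j=\alpha_0\cdots\alpha_{j-1}$ we have $S_j=\Pi_{j+1}T(\gamma_j)\Pi_j^{-1}$, where
\[
\gamma_j=\beta_j\overline{\Pi}_j\Pi_{j+1}^{-1}e^{-2i\nu s_j},\qquad c_1\ep\le|\gamma_j|\le C_1\ep .
\]

{\it Step 1: choice of the $s_j$.} Apply Lemma \ref{LBF} to $\gamma_{jk}/(C_1\ep_k)$, regarded as a function of $s_j$. Take for $h$ the least integer with $2^h\ge\ep^{-2}$. Since $\int e^{-2i\nu s}\rho(s)\dd s=O(\nu^{-N})$ and $k\le\nu^n$, we get
\[
\Big|\sum_{j\in I}\gamma_j\Big|\le D\ep\quad\text{if }|I|\le2^h,\qquad D=C\nu^n\log^4\nu .
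\]
Both $D\ep$ and $D^2\ep=C^2\nu^{-1}\log^8\nu$ are as small as we wish if $\nu_*$ is large.

{\it Step 2: contraction.} Fix $l$, and put $\sigma_j=\gamma_l+\dots+\gamma_{j-1}$ for $l\le j\le l+2^h$. Direct computation gives
\[
T(\gamma_j)T(\sigma_j)\zeta=T(\sigma_{j+1})\big((1+\gamma_j\bar\sigma_j)\zeta\big)-\sigma_{j+1}\bar\gamma_j\sigma_j\bar\zeta .
\]
Hence
\[
\log\big\|T(\sigma_{j+1})^{-1}T(\gamma_j)T(\sigma_j)\big\|\le\re(\gamma_j\bar\sigma_j)+CD^2\ep^3 .
\]
Moreover $2\re(\gamma_j\bar\sigma_j)=|\sigma_{j+1}|^2-|\sigma_j|^2-|\gamma_j|^2$. Summing, we find
\[
\log\|T(\gamma_{j-1})\cdots T(\gamma_l)\|\le CD\ep-\tfrac14c_1^2\ep^2(j-l),\qquad0\le j-l\le2^h .
\]
We split longer products into blocks of length $2^h\ge\ep^{-2}$ and use the first condition in \eqref{hyp}, where $\nu^{-N}=\ep^2/\nu$. This gives, with $\kappa=c\,\ep^2$,
\begin{equation}\label{prod}
\|S_{j-1}\cdots S_l\|\le Ce^{-2\kappa(j-l)},\qquad j\ge l\ge0 .
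\end{equation}

{\it Step 3: the errors.} Let $m_j=\max_{j_0\le l\le j}e^{\kappa(l-j_0)}|\zeta_l|$. The second inequality in \eqref{rec} yields
\[
r_j\le2^{j_0-j}r_{j_0}+C\nu^{-N}m_je^{-\kappa(j-j_0)} .
\]
The first one, \eqref{prod} and variation of constants then give $m_j\le C(|\zeta_{j_0}|+r_{j_0})+C\nu^{-N}\kappa^{-1}m_j$. As $\nu^{-N}\kappa^{-1}=O(\nu^{-1})$, the last term can be absorbed. \quad$\Box$

\section{Decay of the solution for an arbitrary coefficient}\label{s4}

We first stabilize with a distributed delay, and then imitate it by a rapidly varying point delay. The link between these two kinds of delay is known in finite dimensions \cite{MVN}. Here the approximation has to be uniform in the frequency.

In \eqref{ode} we have $|b|\le(|a_1|/\om_1)\,\om$, and $|b|\to\infty$ as $L\to\infty$. We write $\widehat w(\om)=\int e^{-i\om s}w(s)\dd s$ and fix the following real functions:
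\begin{itemize}
\item a probability density $\mu_0\in C^\infty(\R)$ with $\mu_0\le1$, positive on $(1,4)$ and zero elsewhere;
\item $q\in C_c^\infty((2,3))$ with $\int q=1$;
\item $w(s)=s_+^{p+1}\chi(s)$, where $\chi\in C_c^\infty((-1,1))$ equals $1$ near $0$. Then $|\widehat w(\om)|\sim(p+1)!\,\om^{-p-2}$.
\end{itemize}
The function
\[
\eta(t,r)=\partial_r(\partial_t+\partial_r)\big[q(t-r)w(t+r)\big]
\]
is $C^1$ and is supported in $[1,2]\times[-\frac32,-\frac12]$. Integration by parts shows that
\begin{equation}\label{eta}
\int\eta(t,r)\dd r=0,\qquad\iint\eta\,e^{-i\om(t-r)}\dd r\dd t=0,\qquad\iint\eta\,e^{-i\om(t+r)}\dd r\dd t=-\om^2\widehat w(\om).
\end{equation}
Let $P=4N+9$ and $c_j=jP+1+s_j$, with $s_j\in[1,2]$ to be chosen, and set
\[
\mu(t,r)=\mu_0(t-r)+b^{-1}\sum_{j\ge0}\eta(t-c_j,r-c_j).
\]
For large $L$, each $\mu(t,\cdot)$ is a probability density, bounded by $2$ and positive exactly on $(t-4,t-1)$. Replace $y'(\phi(t))$ in \eqref{ode} by $\int\mu(t,r)y'(r)\dd r$. In terms of $z=\frac12e^{-i\om t}(y'+i\om y)$, the new equation is
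\begin{equation}\label{dist}
z'=\tfrac12e^{-i\om t}f,\qquad f(t)=-b\int\mu(t,r)v(r)\dd r,\qquad v(r)=2\re\big(e^{i\om r}z(r)\big).
\end{equation}

\begin{lemma}\label{Ldist}
For every sufficiently large $L$ the $s_j$ can be chosen so that the following holds. If $\om=\nu_k$, $t_0\ge0$, and $z$ is continuous on $[t_0-5,\infty)$ and solves \eqref{dist} for $t>t_0$, then
\[
|z(t)|\le C\exp\big(-c\,\om^{-2p}(t-t_0)\big)\sup_{[t_0-5,t_0]}|z|,\qquad t\ge t_0 .
\]
\end{lemma}

{\bf Proof.} Until the last paragraph, constants are independent of $L$ and of the $s_j$. For $t\ge t_0+4$ and $0\le s\le4$,
\[
v(t-s)=2\re\big(e^{i\om(t-s)}z(t)\big)-\int_0^s\cos(\om(s-\sigma))f(t-\sigma)\dd\sigma .
\]
Since $b\,\widehat\mu_0(\om)=O(\om^{-N})$, it follows that
\begin{equation}\label{f}
f(t)=g(t)+\int_0^4R(\sigma)f(t-\sigma)\dd\sigma+O\big(\om^{-N}|z(t)|\big),
\end{equation}
where
\[
g(t)=-\sum_j\int\eta(t-c_j,r-c_j)v(r)\dd r,\qquad R(\sigma)=b\int_\sigma^4\mu_0(s)\cos(\om(s-\sigma))\dd s .
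\]
Two integrations by parts give $|R|\le C|b|\om^{-2}\le C\om^{-1}$. Also,
\begin{equation}\label{R}
\int_0^4e^{-i\om\sigma}R(\sigma)\dd\sigma=\frac b2\int\mu_0(s)\Big(se^{-i\om s}+\frac{\sin\om s}{\om}\Big)\dd s=O(\om^{-N}).
\end{equation}

For $jP\ge t_0+4$ put $\zeta_j=z(jP)$, $r_j=\sup_{[jP-4,jP]}|f|$ and $I=[jP,(j+1)P]$. In $I$, the function $g$ vanishes outside $[jP+3,jP+5]$, and it involves $v$ only on $[jP,jP+3]$. On the latter interval, \eqref{f} and $|z'|\le|f|$ give, for large $L$,
\begin{equation}\label{z}
z=\zeta_j+O\big(\om^{-N}|\zeta_j|+r_j\big).
\end{equation}
Therefore $g$, and then by \eqref{f} also $f$ and $z$, are $O(|\zeta_j|+r_j)$ on $I$. Iterating \eqref{f} $N$ times after the time $jP+5$, we get
\[
r_{j+1}\le C\om^{-N}(|\zeta_j|+r_j).
\]
Now multiply \eqref{f} by $\frac12e^{-i\om t}$ and integrate over $I$. By \eqref{R}, the convolution contributes $O(\om^{-N}|\zeta_j|+r_j+r_{j+1})$. The contribution of $g$ is computed from \eqref{eta} and \eqref{z}. We obtain
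\[
\zeta_{j+1}=\zeta_j+\tfrac12\om^2\widehat w(\om)e^{-2i\om c_j}\bar\zeta_j+O\big(\om^{-N}|\zeta_j|+r_j\big).
\]
Thus \eqref{hyp} and \eqref{rec} hold for large $L$, with $\alpha_{jk}=1$ and with $C_0$ independent of $L$.

By \eqref{LY}, Proposition \ref{PA} applies once $L$ is large. Fix such an $L$. The bounded time interval from $t_0$ to the first $jP\ge t_0+4$ is covered by Gronwall's inequality, with a constant independent of $\om$. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{T1}.} Fix $L$ and $\mu$ as in Lemma \ref{Ldist}. For each integer $m\ge5$, divide $[m,m+1]$ into intervals $[t_0,t_0+h]$ of length $h=4^{-m}$. On each of them, let $\phi$ be the inverse of the function
\[
t(r)=t_0+h\int_{t_0-4}^r\mu(t_0,r')\dd r',\qquad t_0-4<r<t_0-1 .
\]
Then $1\le t-\phi(t)\le5$. Let $z$ be Lipschitz on $[m-5,m]$, put $\|z\|_1=\sup|z|+\sup|z'|$, and define $v$ as in \eqref{dist}. We compare
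\[
\int_{t_0}^{t_0+h}e^{-i\om t}v(\phi(t))\dd t=h\int e^{-i\om t(r)}v(r)\mu(t_0,r)\dd r
\quad\text{and}\quad
\int_{t_0}^{t_0+h}e^{-i\om t}\int\mu(t,r)v(r)\dd r\dd t .
\]
Their difference is $O(h^2\om\|z\|_1)$. Since $|t'(r)|\le\frac12$, an integration by parts in $r$ shows that each of them is $O(h\om^{-1}\|z\|_1)$. So the difference is $O(h^{3/2}\|z\|_1)$, uniformly in $\om\ge1$. An incomplete subinterval contributes $O(h\|z\|_1)$. Summing, we get
\begin{equation}\label{chat}
\Big|\int_m^te^{-i\om s}\Big(v(\phi(s))-\int\mu(s,r)v(r)\dd r\Big)\dd s\Big|\le C2^{-m}\|z\|_1,\qquad m\le t\le m+1 .
\end{equation}

The function $\tau=t-\phi$ is smooth except at finitely many points of each $[m,m+1]$. We take $\tau$ constant on $[0,5]$. We then modify it on a subset of each $[m,m+1]$ of measure at most $2^{-m}$, so that it becomes $C^\infty$ with values in $[1,5]$. This preserves \eqref{chat}.

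Let $y$ solve \eqref{ode} with this delay, and let $X_m$ be the restriction of $z=\frac12e^{-i\om t}(y'+i\om y)$ to $[m-5,m]$, measured in the supremum norm. Let $U_m$ be the evolution operator of \eqref{dist} from time $m$ to time $m+1$. All delays are at least $1$, so on $[m,m+1]$ the right-hand sides of both equations depend only on $X_m$. For $m\ge10$, the equation gives $\|X_m\|_1\le C(\|X_m\|+\|X_{m-5}\|)$. Hence, by \eqref{chat},
\[
\|X_{m+1}-U_mX_m\|\le C2^{-m}\big(\|X_m\|+\|X_{m-5}\|\big).
\]
Lemma \ref{Ldist}, variation of constants and the discrete Gronwall inequality yield
\[
\|X_m\|\le C\exp(-c\,\om^{-2p}m)\sup_{[0,10]}|z| .
\]
Finally, $\sup_{[0,10]}|z|^2\le CD_k$, because $\tau$ is constant as long as $f_0$ enters the equation. This proves \eqref{mode}. \quad$\Box$

\section{Decay of the solution for a slowly varying delay}\label{s5}

A slowly varying delay cannot imitate a distributed one. Each time it turns back smoothly, it changes the amplitude of a mode by a relative amount which can be of order $\om^{-1/2}$. This is far larger than the gain $\om^{-2p}$ from a reflection. We show that these changes have almost zero logarithmic mean under dilations of the delay, and that the dilations can be ordered so that the accumulated deviation from the mean stays bounded.

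With $W=\frac12(y'+i\om y,\,y'-i\om y)$, equation \eqref{ode} becomes
\begin{equation}\label{sys}
W'=i\om JW-b\,QW\circ\phi,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Q=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\end{equation}
The system is invariant under $(w^+,w^-)^*=(\overline{w^-},\overline{w^+})$, and we call $W$ {\it real} if $W^*=W$. In this section $b$ stays in a bounded set, $\delta=d/2$, $M=4N$, and $\phi^j$ is the $j$th iterate of $\phi$. Expansion in powers of $b$ leads to
\begin{equation}\label{dyson}
W_j'=i\om JW_j-QW_{j-1}\circ\phi,\qquad W_{-1}=0 .
\end{equation}
If $\phi$ is affine with slope $1-\delta$, then \eqref{dyson} is solved by
\[
\Phi_j(t)=\om^{-j}e^{i\om\phi^j(t)}e_j,\qquad e_0=(1,0),\quad i\big((1-\delta)^j-J\big)e_j=-Qe_{j-1}\quad(j\ge1),
\]
and also by $\Phi_j^*=\om^{-j}e^{-i\om\phi^j}e_j^*$. We use these formulas for complex $\om$ as well. Put $\Phi=\sum_{j\le M}b^j\Phi_j$. At a time $T$ with $\tau'(T)=\delta$, we say that a real solution has {\it amplitude $\zeta$ with error $r$} if
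\[
|W-\zeta\Phi-\bar\zeta\Phi^*|\le r\quad\text{on }[\phi(T),T],
\]
where $\Phi$ is built from the tangent line of $\phi$ at $T$.

The delay will be assembled from pieces of the following kind. A {\it profile} is a piecewise $C^\infty$ function $\theta\in C^2(\R)$, given with an interval $[t_-,t_0]$, such that
\[
|\theta'|\le d,\qquad\theta'=\delta\text{ outside }[t_-,t_0],\qquad\theta>0\text{ on }[t_-,\infty),\qquad\theta''\ne0\text{ where }\theta'=0 .
\]
We put $\phi=t-\theta$ and $t_j=\phi^{-j}(t_0)$, and call $t_-$ the entrance and $t_+=t_{M+1}$ the exit. The superscripts ``in'' and ``out'' refer to the two affine ends of $\phi$.

Let $W_j$ solve \eqref{dyson} with $W_j=\Phi_j^{\rm in}$ for $t\le t_-$. By induction on $j$, there are unique numbers $\alpha_j(\om)$, $\beta_j(\om)$, holomorphic in $\om\ne0$, such that $\alpha_0=1$, $\beta_0=0$ and
\begin{equation}\label{out}
W_j=\sum_{l=0}^j\big(\alpha_{j-l}\Phi_l^{\rm out}+\beta_{j-l}\Phi_l^{{\rm out}*}\big)\qquad\text{for }t\ge t_j .
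\end{equation}
Indeed, the terms with $l\ge1$ form a particular solution of \eqref{dyson} there, and those with $l=0$ form the general homogeneous solution. We set
\[
\alpha(b,\om)=\sum_{j\le M}b^j\alpha_j(\om),\qquad\beta(b,\om)=\sum_{j\le M}b^j\beta_j(\om).
\]

\begin{lemma}\label{Lpass}
Let $\theta$ be a profile and let $\om$ be large. Then $\beta$, $\alpha-1$ and all derivatives of $\alpha$ in $(b,\om)$ are $O(\om^{-1/2})$. Suppose that $\tau=\theta$ on $[t_-,t_+]$ and that a real solution has amplitude $\zeta$ with error $r$ at $t_-$. Then $|W|\le C(|\zeta|+r)$ on $[t_-,t_+]$, and at $t_+$ it has an amplitude $\zeta'$ with error $r'$, where
\[
|\zeta'-\alpha\zeta-\bar\beta\bar\zeta|\le Cr,\qquad r'\le C\om^{-N}|\zeta|+C\om^{-1/2}r .
\]
\end{lemma}

{\bf Proof.} All estimates are on compact time intervals. The phases $\theta$ and $2t-\theta$ have no degenerate critical points. So van der Corput's lemma gives, for $\re\om\ge1$ and $|\im\om|\le1$,
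\begin{equation}\label{vdc}
\Big|\int_a^te^{-i\om Js}Qe^{i\om J\phi(s)}Z(\phi(s))\dd s\Big|\le C|\om|^{-1/2}\sup_{[\phi(a),\phi(t)]}\big(|Z|+|Z'|\big).
\end{equation}
Take $a=t_-$ and $Z=e^{-i\om Jt}W_{j-1}$, and use \eqref{dyson} to bound $Z'$. We get
\[
\sup|W_j|\le C|\om|^{-j}+C|\om|^{-1/2}\big(\sup|W_{j-1}|+\sup|W_{j-2}|\big).
\]
By induction and \eqref{out}, $W_j$, $\alpha_j$ and $\beta_j$ are $O(|\om|^{-\max(1/2,\,j/4)})$ for $j\ge1$. Cauchy's estimates now give the first assertion.

The function $V=\sum_{j\le M}b^jW_j$ solves \eqref{sys} up to $O(\om^{-N})$. It equals $\Phi^{\rm in}$ before $t_-$, and $\alpha\Phi^{\rm out}+\beta\Phi^{{\rm out}*}+O(\om^{-N})$ on $[t_M,t_+]$. By Gronwall's inequality,
\[
W=\zeta V+\bar\zeta V^*+\widetilde W+O(\om^{-N}|\zeta|),
\]
where $\widetilde W$ is the real solution of \eqref{sys} with initial segment $W-\zeta\Phi^{\rm in}-\bar\zeta\Phi^{{\rm in}*}$. After $t_-$, the function $Z=e^{-i\om Jt}\widetilde W$ satisfies $|Z|+|Z'|\le Cr$. By \eqref{vdc}, it is constant on $[t_M,t_+]$ up to $O(\om^{-1/2}r)$. Since $\Phi=\Phi_0+O(\om^{-1})$, $\widetilde W$ has an amplitude $O(r)$ with error $O(\om^{-1/2}r)$ at $t_+$. \quad$\Box$

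\medskip
The next lemma is a local analogue of Bode's sensitivity integral for systems with delay (cf.\ \cite{FL}).

\begin{lemma}\label{Lmean}
For every profile, $\int_1^2\log|\alpha(\lambda b,\lambda\om)|\,\rho(\lambda)\dd\lambda=O(\om^{-N})$ as $\om\to\infty$.
\end{lemma}

{\bf Proof.} Let $\ell>0$ be the minimum of $\theta$ on $[\phi(t_-),t_+]$. Consider $\om$ in the quadrant $\re\om\ge1$, $\xi:=-\im\om\ge0$. For $j\ge1$ we have
\[
|W_j(t)|\le Ce^{\xi(t-\ell)}\quad\text{on }[\phi(t_-),t_+].
\]
For $t\le t_-$ this follows from the formula for $\Phi_j^{\rm in}$, and afterwards from Duhamel's formula, by induction on $j$.

We claim that $|\alpha_j|\le Ce^{-\xi\ell}$ and $|\beta_j|\le Ce^{2\xi t_j}$ for $1\le j\le M$. Assume this for smaller indices and evaluate \eqref{out} at $t_j$. Since $\phi^l(t_j)=t_{j-l}$, each term with $l\ge1$ is at most $Ce^{\xi t_{j-l}}\le Ce^{\xi(t_j-\ell)}$. The remaining term, $(\alpha_je^{i\om t_j},\beta_je^{-i\om t_j})$, therefore obeys the same bound, which proves the claim.

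Let $\mathcal H$ be the class of functions which are continuous on the quadrant, holomorphic inside, and $O(e^{-\xi\ell})$. It is closed under products. Each $H\in\mathcal H$ has the primitive $i\int_0^\infty H(\om-i\xi')\dd\xi'$, which is again in $\mathcal H$. Hence $N$ integrations by parts give
\[
\int_1^2H(\lambda\om)\lambda^j\rho(\lambda)\dd\lambda=O(\om^{-N}).
\]
Up to $O(\om^{-N})$, $\log\alpha$ equals its Taylor polynomial of degree $2N$ in $\alpha-1$. That polynomial is a finite sum of terms $b^jH(\om)$ with $H\in\mathcal H$. \quad$\Box$

\begin{lemma}\label{Ltypes}
Let $\theta$ be a profile.
\begin{itemize}
\item[\rm(a)] If $\theta$ is $C^\infty$ and $\theta'>0$, then $\alpha=1+O(\om^{-N})$ and $\beta=O(\om^{-N})$.
\item[\rm(b)] Let $\theta'>0$ and $\theta\in C^{p-1}$, and let $\theta$ be $C^\infty$ except at one point $t_*\in(t_-,t_0)$, where $\theta^{(p)}$ has a nonzero jump. Then $|\beta|=c_*|b|\om^{-p}+O(\om^{-p-1})$ with $c_*>0$.
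\item[\rm(c)] If $\theta$ is $C^\infty$, then $\beta=O(\om^{-N})$.
\end{itemize}
\end{lemma}

{\bf Proof.} Suppose first that $\theta'>0$, so that $0<(\phi^j)'<1$ for $j\ge1$. Put $A_{0,0}=e_0$, $A_{0,l}=0$ for $l\ge1$, and $A_{j,-1}=0$. For $j\ge1$ define $A_{j,l}$ by
\[
i\big((\phi^j)'-J\big)A_{j,l}=-A_{j,l-1}'-QA_{j-1,l}\circ\phi .
\]
The functions $\widetilde W_j=\sum_{l\le K}\om^{-j-l}A_{j,l}e^{i\om\phi^j}$ solve \eqref{dyson} with the remainder $\om^{-j-K}A_{j,K}'e^{i\om\phi^j}$. They equal $\Phi_j^{\rm in}$ for $t\le t_-$ and $\Phi_j^{\rm out}$ for $t\ge t_j$.

(a) With $K=N$ we get $W_j-\widetilde W_j=O(\om^{-N})$, and the assertion follows from \eqref{out}.

(b) Take $K=p-1$. The coefficient $A_{j,l}$ is piecewise smooth and involves derivatives of $\phi$ of order at most $l+1$. So only $A_{j,p-1}$ can jump. Let $\Gamma$ be the jump of $A_{1,p-1}$ at $t_*$. By the recursion, its second component has modulus
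\[
c_*=\frac{|\theta^{(p)}(t_*+)-\theta^{(p)}(t_*-)|}{2(1+\phi'(t_*))^{p+1}}>0 .
\]
The phases $\phi\pm t$ have no critical points. One integration by parts in Duhamel's formula gives
\[
W_1-\widetilde W_1=-\om^{-p}e^{i\om\phi(t_*)}\,{\bf1}_{\{t>t_*\}}\,e^{i\om J(t-t_*)}\Gamma+O(\om^{-p-1}).
\]
For $j\ge2$, the jumps and the remainder of $\widetilde W_j$ are $O(\om^{-p-1})$. By another integration by parts, so is the contribution of $W_1-\widetilde W_1$ to $W_2-\widetilde W_2$. Hence $W_j-\widetilde W_j=O(\om^{-p-1})$ for $j\ge2$. By \eqref{out}, $\alpha_1=O(\om^{-p})$, $|\beta_1|=c_*\om^{-p}+O(\om^{-p-1})$, and $\alpha_j,\beta_j=O(\om^{-p-1})$ for $j\ge2$.

(c) Call $a(t,\om)$ a symbol if, for some $m\in\R$ and $\gamma\in[\frac12,1)$, one has $|\partial_t^la|\le C_l\om^{m+\gamma l}$ on compact sets for all $l$. Let $\mathcal P$ consist of the functions which, up to $O(\om^{-N})$ on compact sets, are finite sums of terms $ae^{i\om\varphi}$. Here $a$ is a symbol and $\varphi$ is a fixed smooth function with $\varphi'>0$. The class $\mathcal P$ is stable under composition with $\phi$. We need two more facts.

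First, if $c(\om)e^{-i\om t}$ agrees on an interval with an element of $\mathcal P$, then $c(\om)=O(\om^{-N})$. To see this, multiply by $e^{i\om t}$ and a cutoff function, and integrate by parts repeatedly.

Second, the equation $w'=\pm i\om w+ae^{i\om\varphi}$ has a solution in $\mathcal P$. Put $B=i\om(\varphi'\mp1)$ and consider the formal solution
\begin{equation}\label{formal}
e^{i\om\varphi}\sum_{l\ge0}(-B^{-1}\partial_t)^l(B^{-1}a).
\end{equation}
For the lower sign, each term gains a factor $\om^{\gamma-1}$. A partial sum therefore solves the equation up to $O(\om^{-N})$, which suffices. For the upper sign, choose $\gamma'\in(\gamma,1)$ and let $\chi=\chi_0(\om^{1-\gamma'}(\varphi'-1))$, where $\chi_0\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$. On the support of $1-\chi$ we have $|B|\ge\om^{\gamma'}$. Each derivative of $\chi$ or of $B^{-1}$ costs at most $\om^{1-\gamma'}\le\om^\gamma$. So \eqref{formal} applies to $(1-\chi)a$, with a gain $\om^{\gamma-\gamma'}$ per term. On the support of $\chi$, the $l$th derivative of $\om(\varphi-t)$ is $O(\om^{\gamma'l})$ for every $l\ge1$. Hence $\chi ae^{i\om(\varphi-t)}$ is a symbol, and so is its primitive vanishing at $t_-$. That primitive, multiplied by $e^{i\om t}$, solves the equation with $\chi a$ in place of $a$.

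We now show by induction that both components of $W_j$ lie in $\mathcal P$. By the second fact, $w_j^\pm$ is an element of $\mathcal P$ plus $c^\pm(\om)e^{\pm i\om t}$. The constant $c^+$ is polynomially bounded, hence a symbol. The first fact, applied before $t_-$, gives $c^-=O(\om^{-N})$. This closes the induction. Applying the first fact to the second component of \eqref{out}, we get $\beta_j=O(\om^{-N})$ successively for $j=1,\dots,M$. \quad$\Box$

\medskip
It remains to order the dilations. For exponential sums, a dyadic construction with the bound $\sqrt{m\log 2m}$ is given in \cite{APSSV}. Since a logarithm would spoil \eqref{decay} for $s=0$, we use Spencer's method \cite{S}, through the partial coloring theorem of Lovett and Meka \cite{LM}:

\begin{quote}
Let $v_m\in\R^u$ be finitely many vectors, $x_0\in[-1,1]^u$, and $\kappa_m\ge0$ with $\sum_me^{-\kappa_m^2/16}\le u/16$. Then there is $x\in[-1,1]^u$, with at least $u/2$ coordinates equal to $\pm1$, such that $|\langle x-x_0,v_m\rangle|\le\kappa_m|v_m|$ for all $m$.
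\end{quote}

\noindent In \cite{LM} the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

\begin{lemma}\label{Lorder}
Let $g_m:[1,2]\to[-1,1]$ be $m$-Lipschitz, $m\ge1$. There are $\lambda_j\in[1,2]$ such that
\[
\Big|\sum_{0\le j<K}g_m(\lambda_j)-K\int g_m\,\rho\Big|\le C\sqrt m\qquad\text{for all }m,K\ge1,
\]
where $C$ depends only on $\rho$.
\end{lemma}

{\bf Proof.} For a power of two $R$, divide $[1,2]$ into $R$ intervals of equal $\rho$-mass, with lengths $\delta_1,\dots,\delta_R$. An $R$-set is a set with one point in the interior of each interval. Let $\ep=1/(2N)$. H\"older's inequality gives $\sum_a\delta_a^{1+\ep}\le R^{-\ep}\int\rho^{-\ep}\le CR^{-\ep}$.

A $2R$-set has two points $\lambda_a',\lambda_a''$ in the $a$th interval. The vector $v_m=(g_m(\lambda_a')-g_m(\lambda_a''))_a$ has entries in $[-2,2]$, and
\[
|v_m|^2\le\sum_a\min(2,m\delta_a)^2\le Cm(m/R)^\ep .
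\]
Restrict for the moment to $m\le r$. Starting from $x_0=0$, apply the partial coloring theorem repeatedly to the coordinates not yet equal to $\pm1$. When $u$ of them are left, take $\kappa_m=0$ for $m\le u/32$ and $\kappa_m=C(m/u)^{1/8}$ otherwise. This is admissible for a large absolute $C$. We end with a vector of signs $x$ such that
\[
|\langle x,v_m\rangle|\le C\sum_u(m/u)^{1/8}\min(\sqrt u,|v_m|),
\]
where the sum is over values $u\le\min(R,32m)$ which at least halve at each step. Bound the minimum by $\sqrt u$ if $R\le m$, and by $u^{1/4}|v_m|^{1/2}$ if $R>m$. The signs then split the $2R$-set into two $R$-sets on which the sums of $g_m$ differ by at most
\[
\Delta_m(R)=C\sqrt m\,\min(R/m,\,m/R)^{\ep/4}.
\]

Split a $2^r$-set recursively in this way, and list its points so that each part is a consecutive block. Let $\bar g_m$ be the mean of $g_m$ over the whole set. The mean over a block of size $R$ differs from $\bar g_m$ by at most $\sum_{R'\ge R}\Delta_m(R')/(2R')$, where $R'$ runs over powers of two. An initial segment of length $K$ is a union of blocks of distinct sizes. The sum of $g_m$ over it thus differs from $K\bar g_m$ by at most $\sum_{R'}\Delta_m(R')\le C\sqrt m$. As $r\to\infty$, $\bar g_m\to\int g_m\,\rho$, and a diagonal argument completes the proof. \quad$\Box$

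\medskip
{\bf Proof of Theorem \ref{T2}.} Until the final step, constants depend only on $n$ and $d$.

{\it Step 1: the form of the delay.} Let $\theta_1(t)=\delta t+\ep(t-2)_+^p\chi(t)$, where $\chi\in C_c^\infty((1,3))$ equals $1$ near $2$ and $\ep>0$ is small. With $[t_-,t_0]=[1,3]$, this is a profile as in Lemma \ref{Ltypes}(b). Let $T_1$ be its exit. Let $\theta_2$ be a $C^\infty$ profile with entrance $T_1$, equal to $\delta t$ before $T_1$, with one local maximum and one local minimum. We let it descend so far that its exit $T_2$ satisfies
\begin{equation}\label{low}
0<\theta_2(T_2)\le\tfrac14\delta(1-\delta)^{M+1}.
\end{equation}
Define $\theta$ on $[1,T_2]$ as $\theta_1$ up to $T_1$ and $\theta_2$ afterwards. Given $\lambda_j,s_j\in[1,2]$ and a large constant $P$, put $c_j=jP+s_j$ and
\[
\tau(t)=\lambda_j\,\theta\Big(\frac{t-c_j}{\lambda_j}\Big),\qquad c_j+\lambda_j\le t\le c_j+\lambda_jT_2,\quad j\ge0 .
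\]

We join consecutive pieces by increasing smooth profiles with entrance $c_j+\lambda_jT_2$ and exit $c_{j+1}+\lambda_{j+1}$. Such a profile must reach the line $\delta(t-c_{j+1})$ at $t_0=c_{j+1}+(1-\delta)^{M+1}\lambda_{j+1}$. By \eqref{low}, its rise up to $t_0$ lies between two positive constants. We take $\tau'=\delta\chi_1+\sigma(1-\chi_1)$ there, where $\chi_1$ is a cutoff to small neighborhoods, of fixed size, of the two endpoints. The constant $\sigma$ is determined by the rise, and lies in a compact subset of $(0,\delta)$ once $P$ is fixed large enough. After translation, these connecting profiles form a compact family in $C^\infty$ with $\tau'\ge c$. So Lemmas \ref{Lpass} and \ref{Ltypes}(a) hold for them with uniform constants.

The resulting delay lies in $W^{2,\infty}$ and satisfies $\min\theta\le\tau\le2\max\theta$ and $|\tau'|\le d$. We take $c_0+\lambda_0$ as the initial time, and choose the unit $L$ so that $|b|=1/\min\theta$. In the original unit, $\tau$ then has the bounds stated in the theorem.

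{\it Step 2: one period.} The substitution $t=c+\lambda t'$ changes $(b,\om)$ into $(\lambda b,\lambda\om)$ and multiplies amplitudes by $e^{i\om c}$. Let $\alpha^{(1)},\beta^{(1)}$ and $\alpha^{(2)}$ be the coefficients of $\theta_1$ and $\theta_2$. We apply Lemmas \ref{Lpass} and \ref{Ltypes} to the three profiles between the times $c_j+\lambda_j$ and $c_{j+1}+\lambda_{j+1}$. For large $\om=\nu_k$, the amplitudes $\zeta_j$ and errors $r_j$ at these times satisfy \eqref{rec} with
\[
\alpha_{jk}=\big(\alpha^{(2)}\alpha^{(1)}\big)(\lambda_jb,\lambda_j\nu_k),\qquad
\beta_{jk}=e^{-2i\nu_kjP}\big(\alpha^{(2)}\overline{\beta^{(1)}}\big)(\lambda_jb,\lambda_j\nu_k).
\]
These numbers do not depend on the $s_j$, and $C_0$ depends neither on the $s_j$ nor on the $\lambda_j$. By Lemma \ref{Ltypes}(b), the second condition in \eqref{hyp} holds.

{\it Step 3: choice of the $\lambda_j$.} Let $G(\lambda,\om)=\log|(\alpha^{(2)}\alpha^{(1)})(\lambda b,\lambda\om)|$. By Lemma \ref{Lpass},
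\[
\partial_\om^lG=O(\om^{-1/2}),\qquad\partial_\lambda\partial_\om^lG=O(\om^{1/2}),\qquad0\le l\le3 .
\]
For each large integer $q$, multiply $G$ by a cutoff in $\om$ supported in $(q-1,q+2)$ and expand in a sine series. For $q\le\om\le q+1$ this gives
\[
G(\lambda,\om)=Cq^{-1/2}\sum_{l\ge1}l^{-3}g_{q,l}(\lambda)\sin\frac{\pi l(\om-q+1)}3,
\]
where $|g_{q,l}|\le1$ and $g_{q,l}$ is $q$-Lipschitz. Put $g_{q,l}=0$ for the remaining $q\ge1$. Enumerate the pairs $(q,l)$ by increasing $ql^2$. The rank $m$ of a pair satisfies $q\le m\le2ql^2$. Lemma \ref{Lorder} therefore provides $\lambda_j$ such that, for all $K$ and all large $\om$,
\[
\Big|\sum_{j<K}G(\lambda_j,\om)-K\int G(\lambda,\om)\rho(\lambda)\dd\lambda\Big|\le Cq^{-1/2}\sum_{l\ge1}l^{-3}(2ql^2)^{1/2}\le C .
\]
The integral is $O(\om^{-N})$ by Lemma \ref{Lmean}. This is the first condition in \eqref{hyp}.

{\it Step 4: conclusion.} By \eqref{LY}, $\nu_k=|b|\om_k/|a_1|\ge c\,\ep_0^{-1}k^{1/n}$. If $\ep_0$ is small, all $\nu_k$ are large enough for the preceding steps, and Proposition \ref{PA} provides the $s_j$. Start the recursion at $j_0=1$, with $\zeta_1=0$ and with $r_1$ equal to the supremum of $|W|$ between the initial time and $c_1+\lambda_1$. Since $\phi'\ge1-d$, Gronwall's inequality gives $r_1^2\le CD_k$. During the $j$th period $|W|\le C(|\zeta_j|+r_j)$, by Lemma \ref{Lpass}. As $|W|^2=\frac12(y'^2+\om^2y^2)$, this proves \eqref{mode}. \quad$\Box$

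\section{Lower bounds for the energy}\label{s6}

{\bf Proof of Theorem \ref{T3}.} (i) Since the gaps tend to zero, $a_1e^{-i\om_k\tau}\to-|a_1|$ along a subsequence. Put $\lambda=i\om_k+z$. Along that subsequence,
\[
\frac{\lambda^2+\om_k^2+a_1\lambda e^{-\lambda\tau}}{i\om_k}\longrightarrow2z-|a_1|e^{-z\tau}
\]
locally uniformly in $z$. The limit has a positive zero. By Hurwitz's theorem, there are solutions $\re(e^{\lambda t})\psi_k$ with $\re\lambda>0$.

(ii) Let $y$ solve $y''+\om^2y+a_1y'(t-\tau(t))=0$ with $y(0)=0$, $y'(0)=1$ and zero history. Put $F_t(\om)=e^{-i\om t}(y'+i\om y)(t)$, so that $E^{(k)}(t)/E^{(k)}(0)=|F_t(\om_k)|^2$. With $\phi(t)=t-\tau(t)$, and $F_t=0$ for $t<0$, we have
\[
F_t(\om)=1-\frac{a_1}2\int_0^t\Big(e^{-i\om(r-\phi(r))}F_{\phi(r)}(\om)+e^{-i\om(r+\phi(r))}F_{\phi(r)}(-\om)\Big)\dd r .
\]
Iterating this formula gives
\begin{equation}\label{meas}
F_t(\om)=1+\int_{[\tau_0,2t]}e^{-i\om r}\dd m_t(r),\qquad\|m_t\|\le e^{|a_1|t}-1,
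\end{equation}
with a finite measure $m_t$. So $F_t$ is Lipschitz on $\R$, and its mean over $[0,X]$ tends to $1$ as $X\to\infty$. Since the gaps tend to zero,
\[
\limsup_{k\to\infty}|F_t(\om_k)|=\limsup_{\om\to\infty}|F_t(\om)|\ge1 .
\]

(iii) Let $t\ge1$. By \eqref{meas}, $|F_t|\le e^{|a_1|t}$ in the closed lower half-plane, and $|F_t(x-i\xi)|\ge\frac12$ for real $x$ and $\xi=C_1t$. Suppose that $|F_t|\le\frac14$ on $[x-R,x+R]$. The rest of the real line has harmonic measure at most $\xi/R$ at $x-i\xi$. As $\log|F_t|$ is subharmonic,
\[
-\log2\le-\log4+(\log4+|a_1|t)\,\xi/R,
\]
which is false for $R=C_2t^2$ with $C_2$ large. Take $x=C_3t^{1/\sigma}$ with $C_3\ge2C_2$. Then there is $x_0\in[x/2,2x]$ with $|F_t(x_0)|\ge\frac14$. Consider
\[
H(\om)=F_t(\om)\Big(\frac{\sin(\om-x_0)}{\om-x_0}\Big)^m,\qquad m=\lceil2|a_1|t\rceil+3 .
\]
It is entire of exponential type at most $2t+m$, and $|H(\om)|\le\frac18$ for real $\om$ with $|\om-x_0|\ge2$. So $|H|$ attains its maximum over $\R$, which is at least $\frac14$, at some $x_1$ with $|x_1-x_0|\le2$. By Bernstein's inequality,
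\[
|F_t(\om)|\ge|H(\om)|\ge\tfrac18\qquad\text{for real $\om$ with }|\om-x_1|\le\frac1{2(2t+m)} .
\]
If $C_3$ is large, the assumption on the gaps puts some $\om_k\le Ct^{1/\sigma}$ in this interval. Since $E^{(k)}(0)=\frac12$ and $\|(0,\psi_k,0)\|_s^2=\om_k^{2s}$, the assertion follows. \quad$\Box$

\end{document}
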